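# A Gaussian Formula for the Convergence Time of the Most-Visited State in Continuous-Time Markov Search

Claude

*Autonomous unpublished manuscript*

We determine how long the most-visited-state estimator takes to converge. The search may be any irreducible, time-homogeneous Markov chain on a finite set in which one state has the largest normalized stationary probability. This setting includes simulated annealing with constant temperature and constant sample size, under arbitrary noise. Suppose that iterations have independent exponential durations and that states are ranked by the normalized time spent in them. Then, up to universal constant factors, the expected convergence time equals the expected time to reach the top state plus an explicit functional of a Gaussian field. The same expression is an upper bound for ordinary visit counts. Reversibility is not assumed: the main step is a two-sided Gaussian comparison for the local times of nonreversible chains, which takes the place of the Ray–Knight isomorphism. We also give a necessary and sufficient condition for almost sure convergence of the continuous-time estimator for recurrent chains on countable sets.

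*(Simulated Annealing; Simulation Optimization; Convergence Rate; Local Times; Gaussian Processes)*

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathcal S} f(x), \tag{1}$$

where $\mathcal S$ is a finite set of designs and $f(x)$ is an expected performance that must be estimated by simulation. Alrefaei and Andradóttir (1999) attack (1) with simulated annealing at a constant temperature. Their search never settles. They report the state that maximizes $V_k(x)/D(x)$, where $V_k(x)$ counts the visits to $x$ up to iteration $k$ and $D(x)$ is a normalizer. Estimators of this kind go back to Andradóttir (1995, 1996).

Alrefaei and Andradóttir prove that, when the sample size per iteration tends to infinity, the reported state is optimal from some random time onward. They leave the convergence rate open. The difficulty is that the optimal state must overtake all of its competitors at once, and their visit counts are dependent in a way that reflects the whole landscape.

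The rate results known to us for annealing address other questions. Hannig et al. (2006) study the relative frequencies of visits under a decreasing temperature. Bouttier and Gavra (2019) bound the error probability of the current state under cooling and growing sample sizes. Most-visited sites have also been analyzed precisely for random walks on particular graphs; see Biskup and Louidor (2021) and Hao et al. (2024).

The closest general result is that of Ding et al. (2012). For a reversible chain, they show that the cover time, and the time needed for all visit frequencies to become roughly correct, have the order of the squared expected maximum of the Gaussian free field. Zhai (2018) sharpens their estimate of the cover time. Both papers rest on the Ray–Knight isomorphism of Eisenbaum et al. (2000). There are two obstacles to using this theory for (1). First, noise in the acceptance step generally destroys reversibility, and the isomorphism with it. Second, a successful search converges long before it covers $\mathcal S$, whereas the maximum of the field also reflects states that are never visited.

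Less is known without reversibility. Eisenbaum and Kaspi (2007) use a Gaussian field built from the symmetrized Green function to give a sufficient condition for continuity of local times. Eisenbaum and Kaspi (2009) replace squared Gaussian fields by permanental fields. Marcus and Rosen (2017) bound permanental fields from below by writing them as mixtures of independent gamma variables. We know of no earlier Gaussian lower bound that matches the upper bound for every chain.

In this paper we remove both obstacles. Let $o$ be the state to which the estimator converges, and let $H$ be the time needed to reach it. Let $\eta$ be the centered Gaussian field, vanishing at $o$, for which $E(\eta_x-\eta_y)^2$ is the commute time between $x$ and $y$. Our main result, Theorem 9, states that the convergence time $\tau$ of the continuous-time estimator satisfies

$$E\tau\;\asymp\;EH+\int_0^\infty E\Big[p(A_t)+q(A_t)+1-e^{-t\,\mathrm{Cap}(A_t)}\Big]dt, \tag{2}$$

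where

$$A_t=\{x\neq o:\ \eta_x^2\ge g_x^2\,t\}. \tag{3}$$

Here $g_x$ measures the stationary handicap of $x$. With exact function values it equals $e^{(f(x)-f(o))/2T}-1$, where $T$ is the temperature. The quantities $p(A)$, $q(A)$ and $1-e^{-t\,\mathrm{Cap}(A)}$, defined in §2, are probabilities that parts of the trajectory visit $A$. The symbol $\asymp$ means that the ratio of the two sides lies between two positive universal constants. These constants do not depend on $|\mathcal S|$, the objective function, the neighborhoods, the temperature, the noise, or the starting point.

Formula (2) requires a time-homogeneous chain with a unique top state, so it does not cover growing sample sizes. For ordinary visit counts we prove the upper bound, and we show that the lower bound can fail.

The algorithm and notation are given in §2. In §3 we prove the Gaussian comparison for nonreversible chains, and in §4 we use it to prove (2). Applications, including countable feasible regions, follow in §5, and §6 concludes.

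## 2. Random Search with the Most-Visited State

Let $R'$ be symmetric nonnegative weights on the edges of a connected graph on $\mathcal S$, and let $D(x)=\sum_zR'(x,z)$. The following method is the first algorithm of Alrefaei and Andradóttir (1999), with a constant sample size $n$ and an exponential clock.

**Algorithm 1**

*Parameters:* $R'$, $T$, $n$.

*Step 0:* Draw $X_0$ from any distribution. Set $k=0$ and $O(x)=0$ for all $x$.

*Step 1:* Remain at $X_k$ for an independent exponential time of mean one, increasing $O(X_k)$ at unit rate. At every instant, report a maximizer of $O(x)/D(x)$.

*Step 2:* Draw a candidate $z$ with probability $R'(X_k,z)/D(X_k)$. Compute estimates $\hat f(X_k)$ and $\hat f(z)$ from $n$ new observations each.

*Step 3:* With probability $\exp(-[\hat f(z)-\hat f(X_k)]^+/T)$, set $X_{k+1}=z$. Otherwise set $X_{k+1}=X_k$. Increase $k$ by one and go to Step 1.

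Our analysis uses only the following assumption, so it applies to other search methods as well.

ASSUMPTION 1. *The sequence $\{X_k\}$ is an irreducible Markov chain on a finite set $\mathcal S$, $|\mathcal S|\ge2$, with transition matrix $P$ and stationary distribution $\pi$. The function $D$ is positive, and $\pi/D$ has a unique maximizer $o$.*

For $x\in\mathcal S'=\mathcal S\setminus\{o\}$, put

$$\lambda_x=\frac{\pi(o)/D(o)}{\pi(x)/D(x)},\qquad g_x=\sqrt{\lambda_x}-1.$$

REMARK 1. Suppose that (1) has a unique solution. With exact function values, $o$ is this solution and $\lambda_x=e^{(f(x)-f(o))/T}$. With sample means of integrable observations, $P$ converges to the exact matrix as $n\to\infty$ (Alrefaei and Andradóttir 1999, Proposition 3). Hence $o$ is the solution for all sufficiently large $n$.

DEFINITION 1. The convergence time $\tau$ is the supremum of the times at which $o$ is not the unique maximizer of $O/D$. For ordinary counts, $\tau_0$ is the largest value of $k+1$ for which $o$ is not the unique maximizer of $V_k/D$, or zero if there is no such $k$.

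We work with the continuous-time chain, whose generator is $P-I$. The *local time* of a path at $x$ is the time it spends there divided by $\pi(x)$. Let $H$ be the hitting time of $o$. After time $H$, the excursions from $o$, indexed by the local time at $o$, form a Poisson process with intensity $dt\otimes\nu$. Here $\nu=\sum_{y\ne o}\pi(o)P(o,y)P_y$, and $P_y$ is the law of the chain started at $y$ and stopped at $o$. We write $\ell_e$ for the local times of an excursion $e$, and $|e|$ for its duration. Let $L_t$ be the sum of $\ell_e$ over the excursions with index at most $t$, and set $L_t(o)=t$.

DEFINITION 2. For $A\subseteq\mathcal S'$:

- $p(A)$ is the probability that the chain visits $A$ before time $H$.
- $q(A)$ is the probability that, in the two-sided stationary chain, the excursion from $o$ in progress at time zero visits $A$. This excursion is empty if the chain is at $o$.
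- $\mathrm{Cap}(A)=\nu\{e\text{ visits }A\}$.

Let $d(x,y)^2$ be the commute time, that is, the expected time to travel from $x$ to $y$ and back. For every irreducible chain,

$$d(x,y)^{-2}=\pi(x)\,P\{\{X_k\}\text{ reaches }y\text{ before returning to }x\mid X_0=x\} \tag{4}$$

(Aldous and Fill 2002, Chapter 2). Thus, starting at $x$, the local time at $x$ before the first visit to $y$ is exponential with mean $d(x,y)^2$. Put $\rho_x=d(x,o)^2$. Then $\mathrm{Cap}(\{x\})=1/\rho_x$, and $L_t(x)$ is a compound Poisson process with rate $1/\rho_x$ and exponential jumps of mean $\rho_x$. Its mean is $t$ and its variance is $2\rho_xt$.

Let $Q(x,y)=\pi(x)(I-P)(x,y)$. Its rows and columns sum to zero, so

$$v^\top Qv=\tfrac12\sum_{x,y}\pi(x)P(x,y)(v_x-v_y)^2. \tag{5}$$

Let $G$ be the inverse of the restriction of $Q$ to $\mathcal S'$, extended by zero at $o$. Then $G(x,y)$ is the mean local time at $y$ under $P_x$. By (5), $(G+G^\top)/2$ is positive definite on $\mathcal S'$.

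DEFINITION 3. The field $\eta$ is centered Gaussian with covariance $(G+G^\top)/2$, and is independent of the chain.

Let $\phi(z)$ be the probability of reaching $y$ before $x$ from $z$. By (4),

$$Q\phi=(1_y-1_x)/d(x,y)^2. \tag{6}$$

Hence $\phi-\phi(o)=G(1_y-1_x)/d(x,y)^2$. Since $\phi(y)-\phi(x)=1$, we obtain $E(\eta_x-\eta_y)^2=d(x,y)^2$. This Euclidean representation of commute times is known; see Doyle and Steiner (2011).

For $U\subseteq\mathcal S'$, the *trace* on $U\cup\{o\}$ is the chain watched only while it is in that set. It has invariant measure $\pi$ and the same local times as the original chain. Its analogue of $Q$, restricted to $U$, is $Q_U=G_U^{-1}$, where $G_U$ is the restriction of $G$ to $U$. Each sojourn of the trace at $x\in U$ contributes an exponential local time with mean $a_x=1/Q_U(x,x)$. We need a form of Foster's theorem for nonreversible chains (compare Tetali 1994).

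LEMMA 1. *For every nonempty $U\subseteq\mathcal S'$,*

$$\sum_{x\in U}\frac1{a_x}\min_{y\in U\cup\{o\},\,y\ne x}d(x,y)^2\le2|U|.$$

PROOF. Let $S$ and $\Sigma$ be the symmetric parts of $Q_U$ and $G_U$. Apply (5) to the trace with $v=\eta$ and take expectations. This bounds the left side by $2\operatorname{tr}(S\Sigma)$. For any $v$, put $u=G_Uv$. Then $v^\top\Sigma v=v^\top u=u^\top Su$, and $(v^\top u)^2\le(v^\top S^{-1}v)(u^\top Su)$. Therefore $\Sigma\preceq S^{-1}$, and $\operatorname{tr}(S\Sigma)\le|U|$. □

From now on, $c$ and $C$ denote positive universal constants that may change from line to line. For functions $u,h$ on $\mathcal S'$, we write $\{u\ge h\}$ for the set of states where the inequality holds. We say that $u$ *reaches* $h$ if this set is nonempty.

## 3. Gaussian Bounds for Nonreversible Chains

In this section we add an independent field to $L_t$ and show that the square root of the sum crosses any boundary essentially as $\sqrt t+\eta$ does.

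Fix weights $b_x>0$ on a nonempty subset of $\mathcal S'$. Let $\mathcal I$ consist of this subset and $o$, with $b_o=0$. Put

$$W=\max_{\mathcal I}b_x|\eta_x|,\quad M=EW,\quad \sigma^2=\max_{\mathcal I}b_x^2\rho_x,\quad d_b(x,y)^2=E(b_x\eta_x-b_y\eta_y)^2.$$

Gaussian concentration and the Paley–Zygmund inequality give

$$\sigma^2\le2M^2,\quad EW^2\le3M^2,\quad P\{W\ge M/2\}\ge\tfrac1{12},\quad P\{W\ge M+s\}\le e^{-s^2/2\sigma^2}. \tag{7}$$

Diameters below refer to $d_b$, so $\operatorname{diam}\mathcal I\le2\sigma$. For $a>0$ and $r\ge8$, call nonempty sets $H_1,\dots,H_m\subseteq\mathcal I$, $m\ge2$, *$(a,r)$-separated* if they lie in balls of radius $2a/r$ whose centers have mutual distances between $a$ and $2ar$. The next lemma combines the majorizing measure theorem with the chaining tail bound and the partitioning theorem.

LEMMA 2 (TALAGRAND 2021, THEOREMS 2.7.13, 2.9.1 AND 2.10.1).

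1. *If $Y(o)=0$ and $P\{|Y(x)-Y(y)|>u\,d_b(x,y)\}\le2e^{-u^2/2}$ for all $x,y\in\mathcal I$ and $u>0$, then $P\{\max|Y|>C(M+u\sigma)\}\le Ce^{-u^2}$ for all $u>0$.*
2. *Let $\Phi\ge0$ be an increasing function on the subsets of $\mathcal I$, and fix $r\ge 8$. If $\Phi(\bigcup_iH_i)\ge a\sqrt{\ln m}+\min_i\Phi(H_i)$ for all $a$ and all $(a,r)$-separated families, then $M\le Cr(\Phi(\mathcal I)+\sigma)$.*

The field that we add is the permanental, or loop, field of Eisenbaum and Kaspi (2009) and Le Jan (2011). The representation in part 3 below is that of Marcus and Rosen (2017). We include proofs for completeness.

For $x\in\mathcal S'$, let $J^x_u$ be the local time field of those excursions from $x$ that avoid $o$, up to local time $u$ at $x$, with $J_u^x(x)=u$. This process has stationary independent increments.

LEMMA 3. *There is a nonnegative random field $\Lambda$, with $\Lambda(o)=0$, that has the following properties. Here $\Lambda$ is independent of the chain and $F_t=L_t+\Lambda$.*

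1. *For each $x\in\mathcal S'$, $\Lambda$ is distributed as $J^x_V+\Lambda'$, where $J^x$, $V$ and $\Lambda'$ are independent and $V$ is exponential with mean $\rho_x$. Moreover $\Lambda'(x)=0$, and for $y\ne o,x$ the variable $\Lambda'(y)$ is exponential with mean at most $d(x,y)^2$.*
2. *$F_t(x)$ is distributed as $|\sqrt t+\xi|^2$, where $\xi$ is circular complex normal with $E|\xi|^2=\rho_x$.*
3. *For $U\subseteq\mathcal S'$, the law of $(F_t(x)/a_x)_{x\in U}$ is a mixture of laws of independent unit-scale gamma variables with integer shapes $k_x\ge1$.*

PROOF. Let $Q^U$ be the principal submatrix of $Q$ on $U\subseteq\mathcal S'$, and identify $v\ge0$ with a diagonal matrix. We construct, by induction on $|U|$, a field $\Lambda^U$ on $U$ with

$$Ee^{-\langle v,\Lambda^U\rangle}=\det Q^U/\det(Q^U+v). \tag{8}$$

Take any $x\in U$ and let $U'=U\setminus\{x\}$. The Schur complement formula gives

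$$s(v):=\frac{\det(Q^U+v)}{\det(Q^{U'}+v)}=Q(x,x)+v_x-Q(x,U')(Q^{U'}+v)^{-1}Q(U',x).$$

By first-step analysis, the entries of $-(Q^{U'}+v)^{-1}Q(U',x)$ are the Laplace transforms of the local times before leaving $U'$, on the event that the chain leaves at $x$. Hence the excursions from $x$ that stay in $U$, run for local time $u$ at $x$, have transform $e^{-u(s(v)-s(0))}$. Taking $u$ exponential with rate $s(0)$ gives the transform $s(0)/s(v)$. Adding an independent copy of $\Lambda^{U'}$ proves (8).

Set $\Lambda=\Lambda^{\mathcal S'}$. The law (8) does not depend on the choice of $x$, and $\Lambda^U(y)$ is exponential with mean $(Q^U)^{-1}(y,y)$. This mean is the expected local time at $y$ before leaving $U$, starting at $y$. Part 1 follows.

In part 2, both variables have Laplace transform $(1+\rho_xv)^{-1}e^{-tv/(1+\rho_xv)}$.

For part 3, let $v$ vanish outside $U$, put $z_x=1/(1+a_xv_x)$, and let $\tilde P$ be the jump matrix of the trace killed at $o$. Then

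$$Ee^{-\langle v,\Lambda\rangle}=\frac1{\det(I+G_Uv)}=\Big(\prod_{x\in U}z_x\Big)\frac{\det(I-\tilde P)}{\det(I-z\tilde P)}.$$

The last ratio is a probability generating function in $z$, because $1/\det(I-z\tilde P)=\exp\sum_{j\ge1}\operatorname{tr}((z\tilde P)^j)/j$. This proves part 3 for $t=0$. Given the numbers of sojourns of the trace, the variables $L_t(x)/a_x$ are independent gamma variables with those shapes. The general case follows by addition. □

Our first estimate is of a classical type; compare Kahn et al. (2000).

PROPOSITION 4. *For $x,y\in\mathcal S$, $t\ge0$ and $u>0$,*

$$P\big\{|\sqrt{F_t(y)}-\sqrt{F_t(x)}|>u\,d(x,y)\big\}\le Ce^{-u^2/64}.$$

PROOF. Let $x\neq y$, $d=d(x,y)$, $0<\beta\le1/(2d^2)$ and $\psi=\beta/(1-\beta d^2)$. Write $X(s)$ for the chain started at $o$, and $\ell_s$ for its local times. By (6),

$$\big(1+\psi d^2\phi(X(s))\big)\exp\big(\beta\ell_s(y)-\psi\ell_s(x)\big)$$

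is a positive martingale. Stopping when the local time at $o$ reaches $t$ gives $Ee^{\beta L_t(y)-\psi L_t(x)}\le1$.

We also have $Ee^{\beta\Lambda(y)-\psi\Lambda(x)}\le2$. This is immediate if $x$ or $y$ equals $o$. Otherwise use part 1 of Lemma 3. The variable $J_u^x(y)$ is at most the local time at $y$ of all excursions from $x$, so $Ee^{\beta J^x_u(y)}\le e^{\psi u}$. In addition, $Ee^{\beta\Lambda'(y)}\le2$.

Since $\psi\le\beta+2\beta^2d^2$, we conclude that

$$E\exp\big(\beta(F_t(y)-F_t(x))-2\beta^2d^2F_t(x)\big)\le2. \tag{9}$$

Fix $s\ge0$, and consider the event that $s\le\sqrt{F_t(x)}\le2s$ and $\sqrt{F_t(y)}\ge\sqrt{F_t(x)}+ud$. With $s'=s+ud$, this event implies $F_t(y)-F_t(x)\ge uds'$ and $F_t(x)\le4s'^2$. Taking $\beta=u/(16ds')$ in (9) bounds its probability by $2e^{-u^2/32}$.

If $x=o$, take $s=\sqrt t$. Otherwise take $s=2^j\sqrt{t+\rho_x}$ for $j\in\mathbb Z$. Then $P\{s\le\sqrt{F_t(x)}\le2s\}\le C4^{-|j|}$. For $j\ge0$ this is Markov's inequality. For $j<0$ it follows from part 2 of Lemma 3, which gives, for $\epsilon\le1/8$,

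$$P\{F_t(x)\le\epsilon(t+\rho_x)\}\le\max\{2\epsilon,\ 2\epsilon(t/\rho_x)e^{-t/4\rho_x}\}\le C\epsilon.$$

Sum the geometric mean of the two bounds over $j$, and then exchange $x$ and $y$. □

Fix $t\geq 0$ and define $Y(x)=b_x(\sqrt{F_t(x)}-\sqrt t)$ on $\mathcal I$. Commute times satisfy the triangle inequality, so $E[\eta_x(\eta_x-\eta_y)]\ge0$. For $b_x\ge b_y$, this gives $d_b(x,y)^2\ge(b_x-b_y)^2\rho_x+b_y^2d(x,y)^2$. Also,

$$Y(x)-Y(y)=(b_x-b_y)(\sqrt{F_t(x)}-\sqrt t)+b_y(\sqrt{F_t(x)}-\sqrt{F_t(y)}).$$

Proposition 4 therefore yields

$$P\{|Y(x)-Y(y)|>u\,d_b(x,y)\}\le2e^{-cu^2}. \tag{10}$$

The next proposition is the source of the lower bound. By Lemma 1, well-separated states have long sojourns in their trace, and the independent lengths of these sojourns already produce fluctuations of Gaussian size.

PROPOSITION 5. *There are universal constants $c_1,C_1>0$ with the following property. Let $r\ge8$ and $m\ge2$ be integers. Let $z,y_1,\dots,y_m\in\mathcal I$ form a set of diameter at most $\Delta$, and suppose that $0<\delta\le d_b(y_i,y_j)\le6r\delta$ for $i\ne j$. Then for $u\ge1$, with probability at least $1-e^{-u^2}/2$,*

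$$\max_iY(y_i)\ge Y(z)+c_1\delta\sqrt{\ln m}-C_1\sqrt{\ln r}\,\Delta u.$$

PROOF. Let $C_0$ be a large universal constant. If $\ln m\le C_0u^2\ln r$, the claim follows from (10) for the pair $y_1,z$, with $c_1\le1$ and $C_1$ large. Assume therefore that $\ln m>C_0u^2\ln r$.

The numbers $s_y=b_y\,d(y,o)$, for $y\in\{y_1,\dots,y_m\}$, lie in an interval of length $6r\delta$. Keep at least $m/(12r)$ points whose values $s_y$ differ by at most $\delta/2$. At most one of them has $s_y<\delta/2$; discard it, and call the remaining set $U$. For distinct $x,y\in U$,

$$\delta\le b_xd(x,y)+|b_xd(y,o)-s_y|\le2b_xd(x,y)+|s_x-s_y|.$$

Thus $b_xd(x,y)\ge\delta/4$, and the same holds for $y=o$. By Lemma 1, at least half of the points of $U$ satisfy

$$b_x\sqrt{a_x}\ge\delta/8. \tag{11}$$

Call these points good. Their number $N$ is at least $\sqrt m$ if $C_0$ is large.

A unit-scale gamma variable of integer shape $k\ge1$ is at most $k$ with probability at least $1/2$. Its square root has density at least $(2/e)e^{-v-2v^2}$ at $\sqrt k+v$, for $v\ge0$. The latter follows from $k!\le e\,k^{k+1/2}e^{-k}$ and $\ln(1+s)\ge s-s^2/2$.

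Condition on the shapes in part 3 of Lemma 3, so that the variables $Y(x)$, $x\in U$, are independent. Let $\mu$ be a median of the numbers $\mu_x=b_x(\sqrt{a_xk_x}-\sqrt t)$ over the good points.

- At least $N/2$ good points have $\mu_x\le\mu$. Except with probability $e^{-N/16}$, at least $N/8$ of them have $Y(x)\le\mu$.
- At least $N/2$ good points have $\mu_x\ge\mu$. By (11), each has $Y(x)\ge\mu+c\delta\sqrt{\ln N}$ with probability at least $N^{-1/2}$. Except with probability $e^{-\sqrt N/2}$, one of them does.

For large $C_0$, the two exceptional probabilities sum to at most $e^{-u^2}/4$. Outside an event of this probability, at least $N/8$ good points therefore satisfy $Y(x)\le\max_iY(y_i)-c\delta\sqrt{\ln N}$.

By (10) and Markov's inequality, except with probability $e^{-u^2}/4$, fewer than $N/8$ good points satisfy $Y(x)<Y(z)-C\Delta u$. Some good point thus satisfies $Y(z)-C\Delta u\le Y(x)\le\max_iY(y_i)-c\delta\sqrt{\ln N}$. This proves the claim. □

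We can now prove the comparison theorem.

THEOREM 6. *For every finite irreducible chain, every state $o$, every $t\ge0$ and every $h:\mathcal S'\to(0,\infty]$,*

$$C^{-1}P\{|\eta|\text{ reaches }Ch\}\le P\{\sqrt{F_t}-\sqrt t\text{ reaches }h\}\le C\,P\{|\eta|\text{ reaches }h/C\}.$$

PROOF. Take $b=1/h$ on the states where $h$ is finite.

For the upper bound it suffices, after rescaling $h$, to show that $P\{\max|Y|\ge C\}\le CP\{W\ge1\}$. If $M\ge2$, this follows from (7). If $M<2$, apply (10) and part 1 of Lemma 2 with $u=1/\sigma$. The resulting bound $Ce^{-1/\sigma^2}$ is at most $CP\{W\ge1\}$, because one of the variables $b_x\eta_x$ has variance $\sigma^2$.

For the lower bound, fix a universal integer $r\ge32$ so large that $C_2=2C_1\sqrt{\ln r}$ satisfies $4C_2/r\le c_1/4$. Define $\Phi(A)=0$ for $|A|\le1$. For larger $A$, define recursively

$$\Phi(A)=\sup\big\{a\sqrt{\ln m}+\min_i\Phi(H_i)\big\},$$

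where the supremum is over all $a$ and all $(a,r)$-separated families of subsets of $A$. The sets in such a family are disjoint, so the recursion is well defined. Part 2 of Lemma 2 gives $M\le C(\Phi(\mathcal I)+\sigma)$.

We claim that for $z\in A\subseteq\mathcal I$ and $u\ge1$,

$$P\big\{\max_AY<Y(z)+\tfrac{c_1}4\Phi(A)-C_2u\operatorname{diam}A\big\}\le e^{-u^2}. \tag{12}$$

This is trivial for singletons, and we use induction on $|A|$. Take an $(a,r)$-separated family in $A$ and points $y_i\in H_i$. Their mutual distances lie between $a/2$ and $3ar$. Also $\operatorname{diam}H_i\le4a/r$ and $a\le2\operatorname{diam}A$. Proposition 5, with $\delta=a/2$, shows that except with probability $e^{-u^2}/2$,

$$\max_iY(y_i)\ge Y(z)+\tfrac{c_1}2a\sqrt{\ln m}-\tfrac{C_2}2u\operatorname{diam}A.$$

Apply the induction hypothesis to each $H_i$, with $\sqrt{u^2+\ln2m}\le2u+\sqrt{\ln m}$ in place of $u$. Except with probability $e^{-u^2}/2$, every $i$ satisfies

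$$\max_{H_i}Y\ge Y(y_i)+\tfrac{c_1}4\Phi(H_i)-\tfrac{4C_2}ra\sqrt{\ln m}-\tfrac{16C_2}ru\operatorname{diam}A.$$

Combining these inequalities and taking the supremum over families proves (12).

With $A=\mathcal I$, $z=o$ and $u=1$, we obtain $P\{\max Y\ge cM-C\sigma\}\ge1/2$. Part 2 of Lemma 3, applied at a state that attains $\sigma$, gives

$$P\{\max Y\ge s\}\ge P\{N(0,\sigma^2/2)\ge s\}\ge ce^{-2s^2/\sigma^2}\qquad(s>0). \tag{13}$$

Use the first estimate when $\sigma/M$ is small, and (13) with $s=\sigma$ otherwise. It follows that $P\{\max Y\ge c_2M\}\ge c_2$ for a universal $c_2>0$.

If $c_2M\ge1$, the lower bound is now immediate. If $c_2M<1$, then (7) and (13) give

$$P\{W\ge c_2^{-1}+2\}\le e^{-2/\sigma^2}\le CP\{\max Y\ge1\}.\qquad\square$$

## 4. The Convergence Time

Theorem 6 concerns $L_t+\Lambda$, and $\Lambda$ may be large at states that the search never visits. The next proposition separates the two terms.

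PROPOSITION 7. *Let $\gamma$ be a path with law $P_y$ and local times $\ell$. Let $\Lambda$ be independent of $\gamma$, put $F=\ell+\Lambda$, and let $h:\mathcal S'\to(0,\infty]$. Given that $\gamma$ visits $\{F\ge h\}$, the ratio $\Lambda/F$ at the first such state is uniform on $[0,1]$ and independent of $F$. Moreover,*

$$C^{-1}P\{\gamma\text{ visits }\{\eta^2\ge Ch\}\}\le P\{\ell\text{ reaches }h\}\le C\,P\{\gamma\text{ visits }\{\eta^2\ge h/C\}\}. \tag{14}$$

PROOF. Fix $x\in\mathcal S'$ and condition on $\gamma$ visiting $x$. Split $\gamma$ at its first arrival at $x$ and its last departure from $x$. The excursions from $x$ that avoid $o$ and those that hit $o$ form independent Poisson processes. Hence the three pieces are independent, and the middle piece has local times $J^x_{V'}$, where $V'$ is independent of $J^x$ and exponential with mean $\rho_x$.

By Lemma 3, we may write $\Lambda=\tilde J_V^x+\Lambda'$, with $\tilde J^x$ an independent copy of $J^x$. Given $(V,V')$, the sum $J_{V'}^x+\tilde J_V^x$ has a law that depends only on $V+V'$. The ratio $\Lambda(x)/F(x)=V/(V+V')$ is uniform and independent of $V+V'$. It is therefore independent of the pair consisting of $F$ and the first piece of $\gamma$. This pair determines whether $x$ is the first state of $\gamma$ in $\{F\ge h\}$. Summing over $x$ proves the first assertion.

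Consequently, $P\{\gamma\text{ visits }\{F\ge h\}\}$ is at most $2P\{\ell\text{ reaches }h/2\}$, and also at most $2P\{\gamma\text{ visits }\{\Lambda\ge h/2\}\}$. Since $F\ge\ell$ and $F\geq\Lambda$, we obtain

$$\tfrac12P\{\gamma\text{ visits }\{\Lambda\ge2h\}\}\le P\{\ell\text{ reaches }h\}\le2P\{\gamma\text{ visits }\{\Lambda\ge h/2\}\}.$$

In the two outer terms, condition on $\gamma$ and apply Theorem 6 with $t=0$, making the boundary infinite off the path. This gives (14). □

By linearity, Proposition 7 also holds for a random starting state and for the measure $\nu$.

We next express $\tau$ through local times. For a field $v\ge0$, let

$$\theta(v)=\sup\{t\ge0:\ v+L_t\text{ reaches }\lambda t\}.$$

This supremum is finite by the strong law of large numbers. It is attained because $L_t$ is nondecreasing and right-continuous. Let $B$ be the local times before $H$. Let $B'$ be the local times of an independent copy of the stationary excursion in Definition 2.

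LEMMA 8. $E\tau=EH+E\theta(B+B')$.

PROOF. A state $x$ ties or beats $o$ exactly when its local time is at least $\lambda_x$ times that of $o$. Hence

$$\tau=H+\pi(o)\theta(B)+\sum_{s\le\theta(B)}|e_s|,$$

where $e_s$ is the excursion with index $s$. If an excursion $e$ is inserted at index $s$, the event $s\le\theta(B)$ becomes the event $s\le\theta(B+\ell_e)$ for the original process. The Mecke formula for Poisson processes therefore shows that the sum has mean $\int|e|\,E\theta(B+\ell_e)\,\nu(de)$. Finally, the stationary excursion is empty with probability $\pi(o)$, and the rest of its law is $|e|\,\nu(de)$. □

We are now ready for the main result.

THEOREM 9. *Under Assumption 1, formula (2) holds for every initial distribution, with universal constants. Moreover, $E\tau_0\le CE\tau$.*

PROOF. Put $\Psi(s,t)=E[1-e^{-s\,\mathrm{Cap}(A_t)}]$. This is the probability that an excursion with index at most $s$ visits $A_t$. Let

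$$\Gamma_0=\int_0^\infty\Psi(t,t)\,dt,\qquad\Gamma_1=\int_0^\infty E[p(A_t)+q(A_t)]\,dt.$$

By Lemma 8, we must show that $E\theta(B+B')\asymp\Gamma_0+\Gamma_1$. The function $\Psi$ is increasing and concave in $s$. Hence multiplying either argument by a constant changes $\Gamma_0$ by at most a constant factor.

Call $x\in\mathcal S'$ *near* if $g_x\le7$, and *far* otherwise. Put $\kappa_x=\lambda_x-1=g_x(g_x+2)$. Near states satisfy $2g_x\le\kappa_x\le9g_x$, and far states satisfy $64<\lambda_x\le2g_x^2$. Let $W=\max_{\rm near}|\eta_x|/g_x$ and $M=EW$. Maxima over empty sets are zero, and the steps concerning near states are omitted if there are none.

*Step 1: The initial fields.* Given the state at time zero, the stationary excursion consists of a forward path to $o$ and a path of the time-reversed chain to $o$. The reversed chain has Green function $G^\top$, and hence the same field $\eta$. Apply (14) to these two paths and to the initial path, with $h=t/w$, and integrate over $t$. For any weights $w\ge0$ we obtain

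$$E\max_xw_x(B+B')(x)\asymp E\max_{B(x)>0}w_x\eta_x^2+E\max_{B'(x)>0}w_x\eta_x^2. \tag{15}$$

For $w=g^{-2}$, the right side equals $\Gamma_1$.

Call a time $s$ *critical for $x$* if $L_s(x)-s\ge\kappa_xs/2$. Let $\theta_{\rm near}$ and $\theta_{\rm far}$ be the last critical times for near and far states. Then

$$\theta(v)\le2\max_x(v_x/\kappa_x)+\theta_{\rm near}+\theta_{\rm far}.$$

Since $\kappa\ge g^2$, the upper bound will follow from (15) once we show that $E\theta_{\rm near}$ and $E\theta_{\rm far}$ are at most $C\Gamma_0$.

*Step 2: Upper bound for near states.* Let $t\ge M^2$. Suppose that $[t/2,t]$ contains a critical time for a near state. Let $s$ be the first one, and let $x$ be a corresponding state. The increment $L_t(x)-L_s(x)-(t-s)$ has conditional mean zero. Its conditional variance is at most $\rho_xt\le\kappa_x^2t^2/2$, by (7). By Cantelli's inequality, it is at least $-\kappa_xt/8$ with probability at least $1/33$. In that case $L_t(x)\ge(1+\kappa_x/8)t$, so $\sqrt{F_t(x)}-\sqrt t\ge g_x\sqrt t/8$.

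By Theorem 6, the probability that $[t/2,t]$ contains such a critical time is therefore at most $CP\{W\ge c\sqrt t\}$. The interval contains one for every $t\in[\theta_{\rm near},2\theta_{\rm near}]$. Integrating gives

$$E\theta_{\rm near}\le M^2+C\,EW^2\le CM^2.$$

For $M^2/8\le t\le M^2/4$, the set $A_t$ contains a near state $x$ with probability at least $1/12$. In that case $\mathrm{Cap}(A_t)\ge1/\rho_x\ge1/(98M^2)$. Hence

$$M^2\le C\Gamma_0. \tag{16}$$

*Step 3: Upper bound for far states.* Fix $t>0$. Put $h=\lambda t/4$ on far states and $h=\infty$ on near states. If $[t/2,t]$ contains a critical time for a far state, then the event $\mathcal E=\{L_t\text{ reaches }h\}$ occurs. Consider only excursions with index at most $t$, and define

$$\mathcal E_1=\{\text{some excursion }e\text{ visits }\{L_t-\ell_e\ge h/4\}\},$$

$$\mathcal E_2=\{\text{some excursion visits }\{\Lambda\ge h/4\}\}.$$

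Conditioning on the excursions and applying Theorem 6 gives $P(\mathcal E_2)\le C\Psi(t,ct)$.

To bound $P(\mathcal E_1)$, color the excursions red or blue by fair coin tosses. On $\mathcal E_1$, choose a witnessing excursion $e$ and state $x$. With probability at least $1/4$, $e$ is blue and the red excursions carry at least half of $L_t(x)-\ell_e(x)$. The red field is distributed as $L_{t/2}$ and is independent of the blue excursions. At a far state, $L_{t/2}(x)\ge h_x/8$ implies

$$\sqrt{F_{t/2}(x)}-\sqrt{t/2}\ge\sqrt{t/2}\,(\sqrt{\lambda_x}/4-1)\ge g_x\sqrt t/12.$$

Conditioning on the blue excursions and applying Theorem 6 gives $P(\mathcal E_1)\le C\Psi(t,ct)$.

Now suppose that $\mathcal E$ occurs and neither $\mathcal E_1$ nor $\mathcal E_2$ does. A state with $L_t(x)\ge h_x$ is then visited by only one excursion $e$, since otherwise removing the smallest contribution would leave at least $h_x/2$. Thus $e$ visits $\{F\ge h\}$, where $F=\ell_e+\Lambda$, and no other excursion visits $\{F\ge h/2\}$. Put $A=\{\Lambda\ge h/2\}$, which is contained in $\{F\ge h/2\}$. The Mecke formula and the first assertion of Proposition 7 give

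$$
\begin{aligned}
P(\mathcal E\setminus(\mathcal E_1\cup\mathcal E_2))
&\le t\int E\big[1\{e\text{ visits }\{F\ge h\}\}\exp(-t\,\mathrm{Cap}\{F\ge h/2\})\big]\nu(de)\\
&\le2t\int E\big[1\{e\text{ visits }A\}\exp(-t\,\mathrm{Cap}(A))\big]\nu(de)\\
&=2E\big[t\,\mathrm{Cap}(A)\exp(-t\,\mathrm{Cap}(A))\big]\le2P(\mathcal E_2).
\end{aligned}
$$

Hence $P(\mathcal E)\le C\Psi(t,ct)$. Integrating over $t$ gives $E\theta_{\rm far}\le C\Gamma_0$, which completes the upper bound.

*Step 4: Lower bound from single excursions.* If $\ell_e$ reaches $\lambda t$ for one excursion with index at most $t$, then $\theta(0)\ge t$. By (14) under $\nu$ and Jensen's inequality,

$$P\{\theta(0)\ge t\}\ge c\,E\big[1-\exp(-t\,\mathrm{Cap}\{\eta^2\ge C\lambda t\})\big]. \tag{17}$$

The set in (17) contains the far states of $A_{2Ct}$. Also, $A_t$ contains a near state only if $W^2\ge t$. Integrating, we find

$$\Gamma_0\le C\,E\theta(0)+EW^2. \tag{18}$$

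Let $M'=E\max_{\rm near}|\eta_x|$. Near states have $\lambda_x\le64$. By (7), for $t\le cM'^2$ the set in (17) contains a near state with probability at least $1/12$, and its capacity is then at least $1/(2M'^2)$. Therefore

$$E\theta(0)\ge cM'^2. \tag{19}$$

*Step 5: Lower bound for near states.* By Theorem 6 and (7), there is a universal $c_3>0$ such that for every $t$, with probability at least $c_3$, some near state satisfies $F_t(x)\ge t+2c_3g_xM\sqrt t$. Theorem 6 at $t=0$ and the Cauchy–Schwarz inequality give

$$E\max_{\rm near}\Lambda(x)/g_x\le C\,E\max_{\rm near}\eta_x^2/g_x\le CMM'.$$

By Markov's inequality, there is a universal $C_3$ such that, with probability at least $c_3/2$, some near state satisfies

$$L_t(x)-t\ge g_xM(2c_3\sqrt t-C_3M').$$

Take $\sqrt t=c_3M/9$. If $C_3M'\le c_3\sqrt t$, the right side is at least $9g_xt\ge\kappa_xt$, so $E\theta(0)\ge c_3t/2$. Otherwise $M'\ge cM$, and (19) applies. In both cases $E\theta(0)\ge cM^2$. By (7) and (18), both $EW^2$ and $\Gamma_0$ are at most $C\,E\theta(0)$.

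Finally, $\theta(v)\ge\theta(0)$ and $\theta(v)\ge\max_xv_x/\lambda_x$. Apply (15) with $w=g^{-2}$ on far states and $w=0$ on near states. This gives $\Gamma_1\le C\,E\theta(B+B')+2EW^2$, and (2) is proved.

*Step 6: Ordinary counts.* Condition on the sequence $\{X_k\}$, and suppose that $\tau_0=k+1\ge1$. Choose a visited state $x\ne o$ with $V_k(x)/D(x)\ge V_k(o)/D(o)$. At the end of iteration $k$, we have $O(x)\ge V_k(x)$ with probability at least $1/e$. Independently, $O(o)\le V_k(o)$ with probability at least $1/2$. The elapsed time is less than $\tau_0/(4e^2)$ with probability at most $1/(4e)$. Thus $\tau\ge\tau_0/(4e^2)$ with conditional probability at least $1/(4e)$. □

## 5. Applications

We first record two simpler forms of Theorem 9. A subscript on $E$ denotes the starting state.

COROLLARY 10. *Suppose that Assumption 1 holds.*

1. *If $\lambda_x\le64$ for all $x$, then $E\tau\asymp(E\max_{x\ne o}|\eta_x|/g_x)^2$ for every initial distribution.*
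2. *In general, with $t_*=\max_yE_yH$ and $m_*=\max_{x\ne o}\rho_x/g_x^2$,*

$$c(t_*+m_*)\le\max_yE_y\tau\le C\big(t_*+m_*\ln(1+t_*+m_*)\big).$$

PROOF. In part 1 every state is near. The integral in (2) is at most $3EW^2$, and it is at least $cM^2$ by (16). Also $EH\le\max_x\rho_x\le98M^2$.

For the lower bound in part 2, a start at $y\ne o$ gives $p(A_t)\ge1\{y\in A_t\}$, and so $\Gamma_1\ge\rho_y/g_y^2$. For the upper bound, $P\{x\in A_t\}\le2e^{-t/2m_*}$ for every $x$. The initial path visits at most $t_*$ states on average. The stationary excursion visits at most $2t_*$, because its two halves have equal mean duration. By (4), the excursions with index at most $t$ visit at most $\sum_xt/\rho_x\le t$ states on average. The integrand in (2) is therefore at most $\min\{3,\,2(3t_*+t)e^{-t/2m_*}\}$. Integrate, using $t_*\ge1$. □

REMARK 2. The normalizer is arbitrary, so we may take $\lambda_x=1+\epsilon$ for all $x$, with $0<\epsilon\le1$. For every finite irreducible chain, the last time at which some local time is at least $1+\epsilon$ times that of $o$ then has mean of order $\epsilon^{-2}(E\max|\eta|)^2$. For reversible chains this is the order of $\epsilon^{-2}$ times the cover time, by Ding et al. (2012). On a directed cycle of length $N$ it is of order $\epsilon^{-2}N\ln N$, while the cover time is of order $N$. Thus the Gaussian description survives without reversibility, although the link with the cover time does not.

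EXAMPLE 1 (unvisited states). Take a star with center $o$, $N\ge2$ leaves, unit weights $R'$ and exact function values. Suppose that every leaf has $1/\lambda_x=w\le1/4$, and start at a leaf. Then $\rho_x=N(1+w)/w$, the variables $\eta_x$ are independent, and $m_*\asymp N$. We have $\Gamma_1\asymp N$ and

$$\Psi(t,t)=1-\big(1-(1-e^{-t/\rho_x})P\{\chi_1^2\ge t/m_*\}\big)^N.$$

Theorem 9 gives $E\tau\asymp N\ln(2+Nw)$. The Gaussian maximum in part 1 of Corollary 10 would give $N\ln N$ for every $w$. Hence the hitting probabilities in (2) cannot be omitted.

The same example shows that the lower bound can fail for ordinary counts. Take $w=N^{-1/2}$ with $N$ large. An error with $jN\le V_k(o)<(j+1)N$ requires at least $j-1$ moves from $o$ to a single leaf. For $j\ge3$, this has probability at most $N(2ew)^{j-1}$. Therefore $E\tau_0=O(N)$, whereas $E\tau\asymp N\ln N$.

EXAMPLE 2 (comparison of two estimators). Alrefaei and Andradóttir (1999) also consider reporting the state with the best average observation, and they expect this to converge faster. With a constant sample size, it can be exponentially slower.

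Take a binary tree of depth $K$ with unit weights. Let $f$ be the depth, and let $T=n=1$. Add to each observation $\epsilon$ times an independent Student variable with three degrees of freedom. Let $\alpha$ be the ratio of the uphill and downhill acceptance probabilities. Since $\alpha\to1/e$ as $\epsilon\to0$, we can fix $\epsilon>0$ so that $\alpha<1/2$.

Then $\pi(x)$ is proportional to $D(x)\alpha^{f(x)}$, with a normalizing constant bounded in $K$. Commute times add along paths of a tree, so $\rho_x=O(\lambda_x)$ and $m_*=O(1)$. The depth has a uniformly negative drift away from the root, so $t_*=O(K)$. By Corollary 10 and Theorem 9, both $E\tau$ and $E\tau_0$ are $O(K)$.

After $2^{K-1}$ iterations, however, at least $2^K$ states are still unobserved. Each is observed eventually, and its first observation is below $-K$ with probability of order $K^{-3}$, independently of the others. The running average at the root ever falls below $-K$ only with probability $O(1/K)$. Thus, with probability tending to one, the best-average estimator still makes an error after iteration $2^{K-1}$. Andradóttir (2006) guards against errors of this kind by requiring a minimum number of observations at the reported state.

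We turn to countably infinite feasible regions. Let $P$ be irreducible and recurrent, with invariant measure $\pi$, possibly of infinite mass. Define $d$ by (4), and define $\lambda$, $\nu$ and Cap as before. Since $d$ is unchanged by taking traces, there is a centered Gaussian field $\eta$ with $\eta_o=0$ and $E(\eta_x-\eta_y)^2=d(x,y)^2$.

THEOREM 11. *Let $P$ be irreducible and recurrent on a countable set, and let $o$ be the unique maximizer of $\pi/D$. If*

$$\int_0^\infty E\,\mathrm{Cap}\{\eta^2\ge\lambda t\}\,dt<\infty, \tag{20}$$

*then $\tau<\infty$ almost surely. Otherwise $\tau=\infty$ almost surely.*

PROOF. Apply (14) under $\nu$ to finite traces. The normalization of $\pi$ is immaterial, because it scales $\ell$ and $\eta^2$ equally. Integration and monotone convergence show that (20) holds if and only if $\int\max_x(\ell_e(x)/\lambda_x)\,\nu(de)<\infty$.

Suppose that this integral is finite. Each excursion visits finitely many states. By dominated convergence, there is a finite set $U$ with $\int\max_{x\notin U}(\ell_e(x)/\lambda_x)\,\nu(de)<1/2$. The strong law gives $\limsup_t\max_{x\notin U}L_t(x)/(\lambda_xt)\le1/2$. It also gives $L_t(x)/(\lambda_xt)\to1/\lambda_x<1$ for $x\in U\setminus\{o\}$. Since $B$ has finite support, $\tau<\infty$.

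Suppose that the integral is infinite. Since $\nu$ is a finite measure, $\sum_{j\ge1}\nu\{\ell_e\text{ reaches }\lambda j\}=\infty$. By the second Borel–Cantelli lemma, for infinitely many $j$ some excursion with index in $(j-1,j]$ reaches $\lambda j$. Hence $\tau=\infty$. □

EXAMPLE 3 (a critical temperature). Take $\mathcal S=\{0,1,\dots\}$ with unit weights between adjacent states, and exact values of $f(x)=a\ln\ln(x+3)$, where $a>0$. The Gibbs measure has infinite mass at every temperature.

Up to factors depending on $a/T$, we have $\lambda_x\asymp(\ln(x+3))^{a/T}$ and $\rho_x\asymp x\lambda_x$, and the chain is recurrent. The field $\eta$ is a Brownian motion observed at the times $\rho_x$. Doob's inequality on dyadic blocks gives $E\max_{1\le y\le x}\eta_y^2/\lambda_y\asymp x$. Since $\rho_{2x}\ge2\rho_x$, the excursions whose largest state lies in $[2^j,2^{j+1})$ have $\nu$-measure of order $1/\rho_{2^j}$. Thus (20) holds exactly when $\sum_jj^{-a/T}<\infty$. The estimator of Algorithm 1 converges almost surely to the optimal solution if and only if $T<a$.

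## 6. Conclusion

We have determined, up to universal constant factors, the expected convergence time of the continuous-time most-visited-state estimator. The result holds for every finite, irreducible, time-homogeneous search with a unique top state, and it gives an upper bound for ordinary visit counts. Two facts lie behind it. Foster's inequality supplies the Gaussian lower bound that reversibility would otherwise provide. The largest weighted local time of a path stopped at $o$ behaves like the largest weighted square of an independent Gaussian field on that path.

Several questions remain. We have not found a matching formula for ordinary counts, and Example 1 shows that it must differ from (2). We have also not treated growing sample sizes, or several top states that share the task of staying ahead.

## References

Aldous, D., J. A. Fill. 2002. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.

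Alrefaei, M. H., S. Andradóttir. 1999. A simulated annealing algorithm with constant temperature for discrete stochastic optimization. *Management Sci.* **45** 748–764.

Andradóttir, S. 1995. A method for discrete stochastic optimization. *Management Sci.* **41** 1946–1961.

——. 1996. A global search method for discrete stochastic optimization. *SIAM J. Optim.* **6** 513–530.

——. 2006. Simulation optimization with countably infinite feasible regions: Efficiency and convergence. *ACM Trans. Model. Comput. Simul.* **16** 357–374.

Biskup, M., O. Louidor. 2021. A limit law for the most favorite point of simple random walk on a regular tree. arXiv:2111.09513.

Bouttier, C., I. Gavra. 2019. Convergence rate of a simulated annealing algorithm with noisy observations. *J. Mach. Learn. Res.* **20** 1–45.

Ding, J., J. R. Lee, Y. Peres. 2012. Cover times, blanket times, and majorizing measures. *Ann. of Math.* **175** 1409–1471.

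Doyle, P. G., J. Steiner. 2011. Commuting time geometry of ergodic Markov chains. arXiv:1107.2612.

Eisenbaum, N., H. Kaspi. 2007. On the continuity of local times of Borel right Markov processes. *Ann. Probab.* **35** 915–934.

——, ——. 2009. On permanental processes. *Stochastic Process. Appl.* **119** 1401–1415.

——, ——, M. B. Marcus, J. Rosen, Z. Shi. 2000. A Ray–Knight theorem for symmetric Markov processes. *Ann. Probab.* **28** 1781–1796.

Hannig, J., E. K. P. Chong, S. R. Kulkarni. 2006. Relative frequencies of generalized simulated annealing. *Math. Oper. Res.* **31** 199–216.

Hao, C., X. Li, I. Okada, Y. Zheng. 2024. Favorite sites for simple random walk in two and more dimensions. arXiv:2409.00995.

Kahn, J., J. H. Kim, L. Lovász, V. H. Vu. 2000. The cover time, the blanket time, and the Matthews bound. *Proc. 41st IEEE Sympos. Foundations of Computer Science* 467–475.

Le Jan, Y. 2011. *Markov Paths, Loops and Fields.* Lecture Notes in Mathematics 2026, Springer.

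Marcus, M. B., J. Rosen. 2017. Conditions for permanental processes to be unbounded. *Ann. Probab.* **45** 2059–2086.

Talagrand, M. 2021. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

Tetali, P. 1994. An extension of Foster's network theorem. *Combin. Probab. Comput.* **3** 421–427.

Zhai, A. 2018. Exponential concentration of cover times. *Electron. J. Probab.* **23**, paper 32.
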